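# Restitution laws generated by Hessian-driven damping; recovery of the contact potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle on the line hits a wall according to $\ddot u+\beta\phi''(u)\dot u+\phi'(u)=0$, where $\beta>0$ is fixed and the contact potential $\phi$ is convex, nondecreasing and possibly nonsmooth. It arrives with speed $v$ and leaves with speed $R(v)=e(v)v$. We ask which laws $R$ occur, and whether $R$ determines $\phi$ up to translation. If the outgoing energy is prescribed as a concave, strictly increasing function of the incoming energy, with a loss at every speed, then exactly one convex potential produces it, and we construct this potential. A locally bi-Lipschitz law comes from at most one potential if $e(v)\not\to0$ as $v\to0$, or if $e$ is nondecreasing and $e(v)\ge\exp(-C|\log v|^{1/2})$ near $0$. In particular, a constant coefficient $e\in(0,1)$ characterizes the quadratic penalization. The exponent $1/2$ is sharp: with any larger exponent, a continuum of convex $C^{1,1}$ potentials can share one law. The proofs identify the system with Loewner's equation and the restitution law with a conformal welding.

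**Key words:** Conformal welding; convex potentials; Hessian-driven damping; inverse problem; Loewner equation; nonelastic shocks; restitution coefficient.

**AMS Subject Classification (2020):** 34A55, 34A60, 70F35, 74M20, 30C35.

## 1 Introduction

Let $\beta>0$ be fixed, and let $\phi:\mathbb R\to[0,+\infty]$ be a *contact potential*, that is, a convex, lower semicontinuous, nondecreasing function with $\inf\phi=0$ and $\phi\not\equiv0$. We study the equation
$$\ddot u+\beta\phi''(u)\dot u+\phi'(u)=0,\tag{1.1}$$
in which $u$ measures the penetration of a particle into a wall. Attouch, Maingé and Redont [3], continuing [1], proposed this Hessian-driven damping as a model of nonelastic shocks. They interpreted it for nonsmooth $\phi$ through a first-order system, which has unique global solutions [3, Theorem 4.1]. Without viscous friction and driving force, and with $w=(u-y)/\beta$ in place of their auxiliary variable $y$, that system reads
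$$\dot u=w-\beta\xi,\qquad \dot w=-\xi,\qquad \xi\in\partial\phi(u).\tag{1.2}$$
It also governs the normal motion at a flat wall in a Hilbert space.

A particle arriving with speed $v$ is sent back with a speed $R(v)=e(v)v$. We call $R$ the *restitution law* of $\phi$. The computation of Paoli and Schatzman [18] used in [3, Section 6] gives
$$\phi(u)=\frac{u_+^2}{2\lambda},\quad \beta=2\epsilon\sqrt\lambda,\quad 0<\epsilon<1\quad\Longrightarrow\quad e(v)\equiv\exp\Big(-\frac{\pi\epsilon}{\sqrt{1-\epsilon^2}}\Big).\tag{1.3}$$
In general $e$ depends on $v$. This dependence survives for stiff walls, since $R$ is unchanged when $(\phi,\beta)$ is replaced by $(\phi(\cdot/\sqrt\lambda),\beta\sqrt\lambda)$. Because one function controls both the elastic force and the dissipation in (1.1), two questions arise. *Can the potential be recovered from the rebound speeds? Can a convex potential be designed to give a prescribed law?*

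In Section 2 we take the stored energy $z=\phi(u)$ as a variable. The data then enter only through $F=\beta\phi'\circ\phi^{-1}$, and the trajectories satisfy
$$\frac{dw}{dz}=-\frac1{w-F(z)}.\tag{1.4}$$
Our starting point is that (1.4) is Loewner's equation with driving function $F$. Complex initial velocities give conformal maps of the upper half-plane, and these maps glue the boundary point $v$ to the boundary point $-R(v)$. Thus the restitution law is a conformal welding, and convexity of $\phi$ means monotonicity of the driving function.

Section 3 treats uniqueness. A locally bi-Lipschitz law which satisfies an integral condition at low speeds comes from at most one contact potential, up to translation (Theorem 3.1). Nonsmooth competitors are allowed. The condition holds whenever $e(v)\not\to0$ as $v\to0$. It follows that (1.3) has a converse, and that the Hertz potential is determined by its law.

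Section 4 treats existence. Every law whose outgoing energy is a concave, strictly increasing function of the incoming energy, with a loss at every speed, comes from exactly one contact potential (Theorem 4.1). The main point is to obtain a *convex* potential. This is achieved by a differential system whose solutions give increasing functions $F$ together with an explicit integrating factor for (1.4).

Section 5 shows that a condition at low speeds is needed. We construct a continuum of convex $C^{1,1}$ potentials which return every particle and have the same law (Theorem 5.1). For nondecreasing coefficients subject to $e(v)\ge\exp(-C|\log v|^\gamma)$, this locates the threshold for uniqueness at $\gamma=1/2$.

The direct problem is classical in contact mechanics. For the Hertz potential, (1.1) is the model of Kuwabara and Kono [10], whose law is expanded in [21]. Hunt and Crossley [8] fitted a different damping term to a given coefficient. Recently Feng [6] characterized the damping terms for which the motion becomes a linear oscillator in the variable $\sqrt{2\phi}$, so that $e$ is constant. We do not know of earlier exact results on the inverse problem for (1.2). The variable $z$ goes back to Filippov [7], and for analytic data equality of half-return maps is the subject of Cherkas' criterion for Liénard centers [5].

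On the complex side, the description of weldings by real solutions of Loewner's equation is taken from [16, 13]; see also [15]. Uniqueness for quasisymmetric weldings is classical, and our integral condition is a length–area test of the kind used in the type problem for welded surfaces [17]. The driving function of (1.3) generates a spiral [9]. Spirals winding around a disc were found in [16] and related to the critical constant in [14]. They suggested Section 5, where the additional task is to keep a whole family of driving functions monotone and to reach the sharp exponent.

Throughout, $\mathbb H$ is the open upper half-plane and $u_+=\max(u,0)$.

## 2 Reduction to a scalar inclusion

### 2.1 Force graphs and their laws

**Definition 2.1** *A force graph is a maximal monotone graph $F\subset[0,\infty)\times\mathbb R$ containing $(0,0)$. It is regular if its part in $[0,\infty)^2$ is the graph of a continuous function on an interval $[0,z_*)$, $0<z_*\le\infty$.*

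In the regular case this function is also denoted by $F$. It is nondecreasing, $F(0)=0$, and $F\to\infty$ at $z_*$ if $z_*<\infty$.

With a contact potential we associate
$$F_\phi=\{(\phi(u),\beta\xi):\ \xi\in\partial\phi(u)\}\cup\big(\{0\}\times(-\infty,0]\big).$$
This set is monotone and connected, and the sum of the coordinates is unbounded on it in both directions. By Minty's theorem it is a force graph.

A regular graph $F$ is of the form $F_\phi$ if and only if $F>0$ on $(0,z_*)$. Indeed, the relation $\beta\phi'=F(\phi)$ is equivalent to
$$\phi^{-1}(z)=\mathrm{const}+\beta\int^z\frac{dy}{F(y)},\qquad 0<z<z_*,\tag{2.1}$$
with $\phi=0$ to the left of the range of (2.1) and $\phi=+\infty$ to the right. Endpoint values are fixed by lower semicontinuity. So $F$ determines $\phi$ up to translation.

Let $F$ be a force graph and $v>0$. By [4, Chapter 3], the problem
$$z'(\tau)+F(z(\tau))\ni-\tau,\qquad z(-v)=0,\tag{2.2}$$
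has a unique locally Lipschitz solution $z_v\ge0$ on $[-v,\infty)$. The distance between two solutions of the inclusion is nonincreasing. Put
$$R(v)=\min\{\tau\ge0:\ z_v(\tau)=0\},\qquad e(v)=R(v)/v,\qquad Z(v)=\max z_v .$$
We call $R$ the law of $F$. We have $z_v'\le-\tau$ a.e. up to $R(v)$, and $z_v=0$ afterwards. Hence $R(v)\le v$ and
$$\tfrac12\big(R(v)^2-\tau^2\big)\le z_v(\tau)\le\tfrac12\big(v^2-\tau^2\big),\qquad -v\le\tau\le R(v).\tag{2.3}$$
If $F$ is regular, then $z_v'>0$ near any zero of $z_v$ in $(-v,0)$, so there is no such zero. In that case $z_v$ is a positive classical solution of $z'=-\tau-F(z)$ on $(-v,R(v))$.

A *collision with speed $v$* is a locally Lipschitz solution of (1.2) on $\mathbb R$ such that $u\to-\infty$ and $w\to v$ as $t\to-\infty$. Then also $\dot u\to v$.

**Theorem 2.1** *Let $\phi$ be a contact potential and $R$ the law of $F_\phi$. For every $v>0$ there is a collision with speed $v$. Along any such collision, $w\to-R(v)$ as $t\to+\infty$. If $R(v)>0$, then $u\to-\infty$ and $\dot u\to-R(v)$.*

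**Proof:** If $\phi$ vanishes on a half-line, start with a uniform motion and continue it by [3, Theorem 4.1]. Otherwise $F_\phi(z)\to0$ as $z\downarrow0$, so $v/2\le z_v'\le v$ for $\tau$ close to $-v$. For these $\tau$ set
$$u=\phi^{-1}(z_v),\qquad w=-\tau,\qquad \beta\xi=-\tau-z_v',\qquad dt=d\tau/\xi .$$
This solves (1.2), with $\dot u=z_v'$, on a half-line $(-\infty,t_0]$. It is continued in the same way.

Now take any collision, and put $\tau=-w$, $z=\phi(u)$. Then $\dot\tau=\xi\ge0$, and the chain rule [4, Lemme 3.3] gives
$$\dot z=(-\tau-\beta\xi)\dot\tau,\qquad \frac d{dt}\Big(z+\frac{\tau^2}2\Big)=-\beta\xi^2.\tag{2.4}$$
Hence $\tau$ and $z$ have finite limits as $t\to+\infty$, and $\xi$ is integrable. Since $\xi$ is bounded away from zero when $z$ is, we get $z\to0$. Moreover $u(t)=-\int_0^t\tau+O(1)$ is bounded above, so $\tau_\infty=\lim\tau\ge0$.

By (2.4), $z$ is a locally Lipschitz function of $\tau\in(-v,\tau_\infty)$. It solves (2.2), satisfies $z'\le-\tau$, and tends to $0$ at both ends. It therefore equals $z_v$ and is positive on $[0,\tau_\infty)$, which gives $\tau_\infty=R(v)$. If $\tau_\infty>0$, then $u\to-\infty$ and $\xi\to0$. •

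Convergence of force graphs will mean pointwise convergence of the resolvents $(I+F)^{-1}$.

**Lemma 2.1** *The laws of force graphs have the following properties.*

**(r1)** *If $v<v'$, then $R(v')^2-R(v)^2$ and $2(Z(v')-Z(v))$ belong to $[0,v'^2-v^2]$.*

**(r2)** *If $z_v$ and $z_{v'}$ agree at some $\tau\le0$, then $R(v)=R(v')$.*

**(r3)** *If $F,\tilde F$ are regular and $F\le\tilde F$ on $[0,v^2/2]$, then $R(v)\ge\tilde R(v)$. For $c>0$, the graph $z\mapsto F(c^2z)/c$ has the law $R(cv)/c$.*

**(r4)** *Every sequence of force graphs has a subsequence converging to a force graph. If $F_n\to F$, then $R_n\to R$ pointwise.*

**Proof:** Extend $z_v$ by $0$ to the left of $-v$. By (2.3) and the contraction property, $0\le z_{v'}-z_v\le(v'^2-v^2)/2$. This proves the assertion on $Z$ and the monotonicity of $R$. Evaluating at $\tau=R(v)$ and using (2.3) completes (r1).

Item (r2) is forward uniqueness. In (r3), the function $(\tilde z_v-z_v)_+$ is nonincreasing, and $c^{-2}z_{cv}(c\tau)$ solves the rescaled problem.

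Resolvents of force graphs are exactly the nondecreasing $1$-Lipschitz functions vanishing on $(-\infty,0]$. Ascoli's theorem gives the compactness in (r4). Convergence of resolvents implies locally uniform convergence of the solutions of (2.2) [4, Théorème 3.16]. If $r$ is a cluster point of $R_n(v)$, we obtain $z_v(r)=0$, and $z_v>0$ on $[0,r)$ by (2.3). So $r=R(v)$. •

### 2.2 Strictly increasing laws

**Lemma 2.2** *Suppose that $R$ is strictly increasing. Then $F$ is regular and $Z$ maps $(0,\infty)$ onto $(0,z_*)$. For each $v$, equation (1.4) has solutions $w_v^-<F<w_v^+$ on $[0,Z(v))$ such that*
$$w_v^+(0)=v,\qquad w_v^-(0)=-R(v),\qquad \lim_{z\uparrow Z(v)}w_v^\pm(z)=F(Z(v)).$$

**Proof:** Let $z_0>0$ be in the domain of $F$, and let $w_0>p:=\min F(z_0)$. Solve (1.4) backwards from $w(z_0)=w_0$. The graph $F$ is single-valued almost everywhere, and $w-F\ge w_0-p$ along the solution. So the solution reaches $z=0$, and $v=w(0)$ depends injectively on $w_0$. Inverting it gives $z_v(-w_0)=z_0$.

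If $F(z_0)$ contained an interval $[p,q]$ with $q>p$, then for every $w_0\in(p,q)$ we would have $z_v=z_0$ on $[-w_0,-p]$. By (r2), $R$ would not be injective. If $F(0)$ contained some $q>0$, then $R$ would vanish on $(0,q]$. Thus $F$ has no vertical segment in $[0,\infty)^2$, and it is regular.

The construction above shows that $\sup Z=z_*$. Also $Z(v)<z_*$, because $z_v'<0$ wherever $F(z_v)>v$. Since $Z$ is positive and continuous with $Z(0+)=0$, its range is $(0,z_*)$.

The function $g=z_v'=-\tau-F(z_v)$ is continuous on $[-v,R(v)]$, with $g(-v)>0\ge g(0)$. Let $\tau_0$ be its first zero. On any interval where $g>0$, the function $g$ is decreasing. Hence $g\le0$ after $\tau_0$, and $z_v$ attains its maximum at $\tau_0=-F(Z(v))$.

Suppose that $g(\tau_1)=0$ with $\tau_0<\tau_1<R(v)$, and let $z_1=z_v(\tau_1)$. Then $F(z_1)=-\tau_1<F(Z(v))$, so $z_1=Z(v_1)$ for some $v_1<v$. By the preceding paragraph, $z_{v_1}$ takes the value $z_1$ at $\tau_1\le0$. Then (r2) gives $R(v_1)=R(v)$, which is excluded. So $g<0$ after $\tau_0$. The inverses of the two monotone branches of $z_v$ are $-w_v^\pm$. •

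**Lemma 2.3** *If $F$ is regular and locally Lipschitz on $(0,z_*)$, and $R>0$, then $R$ is locally bi-Lipschitz on $(0,\infty)$.*

**Proof:** Fix $v_0$. Take $\tau_1$ slightly larger than $-v_0$ and $\tau_2$ slightly smaller than $R(v_0)$. For $v<v'$ close to $v_0$, put $d=z_{v'}-z_v$.

On $[\tau_1,\tau_2]$ both solutions stay in a compact subset of $(0,z_*)$. Gronwall's lemma gives $d(\tau_2)\asymp d(\tau_1)$, meaning that the ratio is bounded above and below. Near the two ends of the collision, the slopes $|z'|=|w-F|$ are bounded above and below. There the inverse functions solve (1.4), whose right side is Lipschitz in $w$. Gronwall's lemma now gives $d(\tau_1)\asymp v'-v$ and $d(\tau_2)\asymp R(v')-R(v)$. •

## 3 Uniqueness of the contact potential

We use the following assumptions on the law:

**(U1)** $R$ is strictly increasing and locally bi-Lipschitz on $(0,\infty)$;

**(U2)** $\displaystyle\int_0^1\frac{\min\{1/v,\ R'(v)/R(v)\}}{\pi^2+\log^2e(v)}\,dv=+\infty$.

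**Lemma 3.1** *A law satisfying* (U1) *also satisfies* (U2) *in each of the following cases:*

**(i1)** $\limsup_{v\to0}e(v)>0$;

**(i2)** *near $0$, $e$ is nondecreasing and $e(v)\ge\exp(-C|\log v|^{1/2})$.*

**Proof:** (i1) By (r1), $RR'\le v$. Hence the numerator in (U2) is at least $e^2R'/R$. Let $v_n\to0$ with $e(v_n)\ge c>0$, and choose $v_n'<v_n$ with $R(v_n')=R(v_n)/2$. On $[v_n',v_n]$ we have $e\ge c/2$, and $R'/R$ has integral $\log2$. Each of these intervals contributes at least a fixed positive amount, so the integral diverges.

(i2) Here $R'/R\ge1/v$ near $0$. The integrand is at least a constant times $1/(v|\log v|)$. •

### 3.1 Complex velocities

Let $F$ be regular. Along a solution of (1.4) with values in $\mathbb H$,
$$0<\frac d{dz}(\operatorname{Im}w)^2\le2,\qquad \frac d{dz}\operatorname{Re}w=-\frac{\operatorname{Re}w-F}{|w-F|^2}.\tag{3.1}$$
In particular, $\operatorname{Re}w$ stays in the convex hull of its initial value and the values taken by $F$. For $0\le z\le z'<z_*$, the flow from $z$ to $z'$ is therefore an injective holomorphic map $h_{z,z'}:\mathbb H\to\mathbb H$, bounded on bounded sets. It extends holomorphically to all large $|\zeta|$, with
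$$h_{z,z'}(\zeta)=\zeta-\frac{z'-z}\zeta+O(\zeta^{-2}).\tag{3.2}$$

**Lemma 3.2** *Assume* (U1). *Let $V>0$ and $h=h_{0,Z(V)}$, and understand boundary values as vertical limits. Then $h$ is real on $\mathbb R\setminus[-R(V),V]$, and*
$$h(V)=F(Z(V)),\qquad h(v)=h(-R(v))\quad\text{for a.e. }v\in(0,V).$$

**Proof:** The distance between two real solutions of (1.4) on the same side of $F$ increases. Comparison with $w_V^\pm$ shows that a real solution starting outside $[-R(V),V]$ stays away from $F$ up to $Z(V)$. This proves the first assertion.

Let $v\le V$ and $z=Z(v)$. For $z'<z$, continuous dependence gives $h_{0,z'}(v+iy)\to w_v^+(z')$ as $y\downarrow0$. Apply (3.1) on $[z',z]$ and let $z'\uparrow z$. The same argument applies to $w_v^-$, and we obtain
$$h_{0,z}(v+iy)\to F(z),\qquad h_{0,z}(-R(v)+iy)\to F(z).$$
For $v=V$ this gives $h(V)$.

For $v<V$ write $h=h_{z,Z(V)}\circ h_{0,z}$. If $h(v)$ and $h(-R(v))$ both exist, they are limits of $h_{z,Z(V)}$ along two paths ending at $F(z)$. By Lindelöf's theorem, a holomorphic self-map of $\mathbb H$ has at most one such limit at a boundary point [19, Chapter 4]. So they are equal. Both exist for a.e. $v$, by Fatou's theorem and (U1). •

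### 3.2 The uniqueness theorem

**Theorem 3.1** *Two force graphs with the same law coincide, provided that this law satisfies* (U1)–(U2). *Consequently, two contact potentials with such a law are translates of each other.*

**Proof:** Let $F,\tilde F$ be the two graphs. They are regular by Lemma 2.2. Fix $V>0$ and set
$$D=h_{0,Z(V)}-\tilde h_{0,\tilde Z(V)}.$$
Each of the two maps is injective and bounded on bounded sets, so it has finite Dirichlet integral on such sets. Together with (3.2), this shows that $D$ is bounded and $D'\in L^2(\mathbb H)$. We prove that $D=0$, by the cancellation argument familiar from boundary value problems with a shift.

**(a) Coordinates which align the glued points.** Let $\hat R=R$ on $(0,V]$ and $\hat R(v)=e(V)v$ for $v>V$. Put
$$\sigma(s)=\log\hat R(\exp s),\qquad L(s)=s-\sigma(s),\qquad \zeta(s,t)=\exp\big(s-tL(s)+i\pi t\big).$$
Since $1-tL'=1-t+t\sigma'$, assumption (U1) makes $\zeta$ an orientation-preserving, locally bi-Lipschitz homeomorphism from $\Sigma=\mathbb R\times[0,1]$ onto $\overline{\mathbb H}\setminus\{0\}$. For $v=\exp s$, we have $\zeta(s,0)=v$ and $\zeta(s,1)=-\hat R(v)$.

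Write $D\circ\zeta=P+iQ$. These functions are in $H^1$ on every bounded rectangle of $\Sigma$. By Lemma 3.2, the traces $Q(\cdot,0)$ and $Q(\cdot,1)$ are equal, and they vanish for $s>\log V$. The function $p=P(\cdot,0)-P(\cdot,1)$ vanishes for $s<\log V$.

**(b) Cancellation of the boundary terms.** Let $\chi=\chi(s)\ge0$ be Lipschitz with compact support, and put $q=\chi Q(\cdot,0)$. Green's formula, extended to $H^1$ by density, gives
$$\int_\Sigma dP\wedge d(\chi Q)=\langle p,q'\rangle ,$$
where $p\in H^{1/2}_{\rm loc}(\mathbb R)$ and $q'\in H^{-1/2}(\mathbb R)$ has compact support. Any translate of $p$ to the right has support disjoint from that of $q'$. Translations are continuous in $H^{1/2}_{\rm loc}$, so the pairing is zero.

Regarding $\chi$ as a function on $\mathbb H$, we deduce
$$\int_{\mathbb H}\chi|D'|^2=-\int_\Sigma Q\,dP\wedge d\chi\le\|D\|_\infty\,\|D'\|_{L^2(\mathbb H)}\,\|\nabla\chi\|_{L^2(\mathbb H)}.\tag{3.3}$$

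**(c) Choice of $\chi$.** Dirichlet integrals can be computed in the conformal coordinate $\log\zeta$. There $\nabla s=(1,L/\pi)/(1-tL')$, and the area element is $\pi(1-tL')\,ds\,dt$. Hence
$$\|\nabla\chi\|^2_{L^2(\mathbb H)}=\int_\Sigma\chi'^2\,\frac{\pi^2+L^2}{\pi(1-tL')}\,ds\,dt\le\frac1\pi\int_{\mathbb R}\frac{\chi'^2}k\,ds,\qquad k=\frac{\min(1,\sigma')}{\pi^2+L^2}.$$
Let $I(s)=\int_0^sk$. By (U2), $I(-\infty)=-\infty$. Also $I(+\infty)=+\infty$, because $k$ is eventually a positive constant. Thus $\chi_n=(1-|I|/n)_+$ has compact support, $\chi_n\uparrow1$, and $\|\nabla\chi_n\|^2\le2/(\pi n)$. Inequality (3.3) gives $D'=0$, and (3.2) gives $D=0$.

**(d) Conclusion.** Comparing the expansions (3.2) yields $Z(V)=\tilde Z(V)$. Comparing the boundary values at $V$ then yields $F(Z(V))=\tilde F(Z(V))$. Since $V$ is arbitrary, Lemma 2.2 shows that $F=\tilde F$. The assertion on potentials follows from (2.1). •

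Combining the theorem with (r4) gives a stability property.

**Corollary 3.1** *If the laws of force graphs $F_n$ converge pointwise to a function $R$ satisfying* (U1)–(U2), *then $F_n$ converges to the unique force graph with law $R$.*

**Corollary 3.2** *a. A contact potential has a constant coefficient $e\in(0,1)$ if and only if it is a translate of $2\epsilon^2u_+^2/\beta^2$, where $\epsilon=-\log e/\sqrt{\pi^2+\log^2e}$.*

*b. Let $\phi$ be a finite contact potential with locally Lipschitz derivative, such that*
$$\limsup_{\phi(u)\downarrow0}\ \frac{\beta^2\phi'(u)^2}{\phi(u)}<8.\tag{3.4}$$
*Then every contact potential with the same law is a translate of $\phi$.*

**Proof:** Part a follows from (1.3), Lemma 3.1 and Theorem 3.1.

In part b, we have $F_\phi(z)\le2\epsilon\sqrt{2z}$ for small $z$ and some $\epsilon<1$. The right side is the force graph of (1.3). By (r3), $e$ is bounded away from zero near $0$, and so $R>0$ everywhere. Lemmas 2.3 and 3.1 give (U1)–(U2). •

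Part b covers every power $cu_+^m$ with $c>0$ and $m>2$, including the Hertz potential $m=5/2$.

## 4 Convex potentials with a prescribed law

We prescribe the outgoing kinetic energy as a function $\mathcal E$ of the incoming one, and assume:

**(E)** $\mathcal E:[0,\infty)\to[0,\infty)$ is concave and strictly increasing, $\mathcal E(0)=0$, and $\mathcal E(E)<E$ for all $E>0$.

### 4.1 A family of integrable models

Let $\mu$ be a finite nonzero positive measure on an interval $[0,n]$, and let $\eta>0$. Consider the following system for $a(z,\cdot)\in C([0,n];\mathbb C)$:
$$\begin{cases}\displaystyle \partial_za(z,r)=-\frac1{a(z,r)-F(z)},\qquad a(0,r)=r+i\eta,\\[3mm]\displaystyle F(z)=\frac1\pi\int\big(\operatorname{Im}a(z,r)-\eta\big)\,d\mu(r).\end{cases}\tag{4.1}$$
The driving function is thus moved by points which its own flow transports. A similar device, with interior force points, is used for stochastic Loewner evolutions [20].

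**Lemma 4.1** *System (4.1) has a unique solution on $[0,\infty)$. The function $F$ is smooth, $F(0)=0$ and $F'>0$. Its law satisfies*
$$\int_{-R(v)}^vw\,m(w)\,dw=0,\qquad m(w)=\exp\Big(-\frac1\pi\int\arg(r+i\eta-w)\,d\mu(r)\Big),\tag{4.2}$$
*where $\arg$ takes its values in $(0,\pi)$.*

**Proof:** On the set $\{\min\operatorname{Im}a>\eta/2\}$, the vector field in (4.1) is smooth, bounded and Lipschitz. Since $\operatorname{Im}a$ increases, the solution is unique and global. Moreover
$$F'=\frac1\pi\int\operatorname{Im}\frac{-1}{a-F}\,d\mu>0.\tag{4.3}$$

For $z\ge0$ and $w\in\mathbb R$, put
$$M(z,w)=\exp\Big(-\frac1\pi\int\arg\big(a(z,r)-w\big)\,d\mu(r)\Big).$$
The first equation of (4.1) gives
$$\big(\partial_w-(w-F)\partial_z\big)\log(a-w)=-\frac1{a-w}+\frac{w-F}{(a-F)(a-w)}=-\frac1{a-F}.$$
Take imaginary parts, integrate against $\mu$, and use (4.3). We find
$$\partial_wM-(w-F)\partial_zM=-F'M.$$
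This says that the form $M\,\big(dz+(w-F)\,dw\big)$ is closed on the half-plane $z\ge0$.

The form vanishes along the curve $\tau\mapsto(z_v(\tau),-\tau)$, which joins $(0,v)$ to $(0,-R(v))$. Its integral along the segment between these points is therefore zero. This is (4.2). •

### 4.2 The existence theorem

Under (E), the right derivative $\mathcal E'_+$ is nonincreasing and right-continuous, with values in $(0,1]$. So there is a positive measure $\mu$ on $[0,\infty)$ such that
$$\mu([0,v])=-\log\mathcal E_+'(v^2/2),\qquad v\ge0,$$
and $\mu([0,v])>0$ for $v>0$. Choose $\eta_n\downarrow0$ with $\eta_n\,\mu([0,n])\to0$. Let $F_n$ be given by (4.1) for the restriction of $\mu$ to $[0,n]$ and for $\eta=\eta_n$.

**Theorem 4.1** *Under assumption* (E), *there is a contact potential $\phi$, unique up to translation, whose law satisfies*
$$\tfrac12R(v)^2=\mathcal E\big(\tfrac12v^2\big)\qquad\text{for all }v>0.\tag{4.4}$$
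*Its force graph is regular and is the limit of $(F_n)$. Moreover, $\phi$ vanishes on a half-line if and only if*
$$\int_0^1\frac{dv}{1-e(v)}<+\infty.\tag{4.5}$$

**Proof:** Define $R$ by (4.4). Let $R_n$ and $m_n$ correspond to $F_n$ as in Lemma 4.1.

For fixed $w$, the angle $\arg(r+i\eta_n-w)$ tends to $\pi$ if $r<w$, and to $0$ if $r>w$. For $r\ge|w|+1$ it is at most $\eta_n$. Hence
$$m_n(w)\to1\quad\text{for }w<0,\qquad m_n(w)\to\mathcal E'(w^2/2)\quad\text{for a.e. }w>0 .$$
Since $0<m_n\le1$ and $R_n(v)\le v$, identity (4.2) and dominated convergence give
$$\tfrac12R_n(v)^2=\int_0^vw\,m_n(w)\,dw+o(1)\longrightarrow\mathcal E(v^2/2).$$
Thus $R_n\to R$ pointwise, and $R$ is the law of a force graph by (r4).

By concavity, $e$ is positive and nonincreasing. The derivative $R'=\mathcal E'(v^2/2)/e$ is locally bounded above and away from zero. So (U1) holds, and (U2) follows from Lemma 3.1. By Corollary 3.1, $F_n$ converges to the unique force graph $F$ with law $R$.

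This graph is regular by Lemma 2.2. If $F$ vanished at some positive point, we would have $R(v)=v$ for small $v$, contrary to (E). So $F=F_\phi$ with $\phi$ given by (2.1). Uniqueness is Theorem 3.1.

By (2.1), $\phi$ vanishes on a half-line if and only if $1/F$ is integrable near $0$. Integration of (2.2) gives
$$\tfrac12\big(v^2-R(v)^2\big)=\int_{-v}^{R(v)}F(z_v(\tau))\,d\tau .$$
Let $c=e(1)$ and let $v$ be small. By (2.3), $z_v\le v^2/2$ everywhere, and $z_v\ge3c^2v^2/8$ on $[0,cv/2]$. Therefore
$$\frac c2\,F\big(\tfrac38c^2v^2\big)\le v\,(1-e(v))\le2F\big(\tfrac12v^2\big).$$
So $1/F$ is integrable near $0$ exactly when (4.5) holds. •

**Remark 4.1** The coefficients $e(v)=(1+cv^b)^{-1}$, with $c>0$ and $0<b\le1$, satisfy (E), since
$$\mathcal E'(v^2/2)=\frac{1+(1-b)cv^b}{(1+cv^b)^3}.$$
The corresponding potential vanishes on a half-line exactly when $b<1$.

The Hunt–Crossley force $k(u)(1+c\dot u)$ [8] has the law defined by $\int_{-R}^vw(1+cw)^{-1}dw=0$. Here $\mathcal E'=(1-cR)/(1+cv)$, so (E) holds, and $1-e\sim2cv/3$ as $v\to0$. Hessian-driven damping therefore reproduces this law exactly, but only with a potential that is positive on the whole line.

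## 5 Loss of uniqueness near critical damping

The quadratic potentials with $\epsilon\ge1$ all capture the particle, so they share the law $R\equiv0$. We now show that uniqueness can fail even when every particle rebounds.

**Theorem 5.1** *Let $1/2<\gamma<1$. There are contact potentials $\phi_t\in C^{1,1}(\mathbb R)$, $0\le t<1/2$, such that:*

*a. $\phi_t=0$ on $(-\infty,0]$, and $3\le\beta^2\phi_t''\le5$ a.e. on $(0,\infty)$;*

*b. no two of them are translates of each other, and all have the same law;*

*c. this law satisfies* (U1), *$e$ is nondecreasing, and $e(v)\ge\exp(-C|\log v|^\gamma)$ for small $v$.*

Throughout this section $x=\sqrt{2z}$ and $s=\log x$. For a large constant $N$, set
$$\theta(s)=\big(N+(-s)_+\big)^{-\gamma},\qquad F(z)=2x\cos\theta(s),\qquad \delta=4N^{-\gamma}.$$
Uniformly in $z>0$, we have
$$F=\big(2+O(\delta^2)\big)x,\qquad \frac{dF}{dz}=\frac{2+O(\delta^2)}x\quad\text{a.e.}\tag{5.1}$$
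So $F$ is a regular force graph for large $N$.

### 5.1 Real and complex trajectories

**Lemma 5.1** *The law of $F$ has the properties stated in Theorem 5.1 c.*

**Proof:** For $c\ge1$ we have $F(c^2z)/c\le F(z)$. By (r3), $e$ is nondecreasing.

Along $z_v$, write $x=\rho\sin\alpha$ and $-\tau=\rho\cos\alpha$, with $0<\alpha<\pi$. Then $\alpha$ increases, $\rho$ decreases from $v$ to $R(v)$, and
$$-\frac{d\log\rho}{d\alpha}=\frac{2\cos\theta\,\sin^2\alpha}{1-\cos\theta\,\sin2\alpha}.$$
Outside $[\pi/8,3\pi/8]$ the right side is less than $7$. Inside this interval, and as long as $\rho\ge v^2$, we have $\theta\ge\theta_v:=\theta(\log(v^2/3))$. Thus, as long as $\rho\ge v^2$ and for small $v$,
$$\log\frac v\rho\le7\pi+\int_0^\pi\frac{2\,d\alpha}{1-\cos\theta_v\sin2\alpha}=7\pi+\frac{2\pi}{\sin\theta_v}\le C|\log v|^\gamma .$$
Since $\gamma<1$, this prevents $\rho$ from reaching $v^2$ when $v$ is small. The lower bound on $e$ follows. In particular $R>0$, and Lemma 2.3 gives (U1). •

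The next lemma shows that a whole disc of complex solutions issues from the singular point $(z,w)=(0,0)$.

**Lemma 5.2** *For large $N$ there is a closed disc $B\subset\mathbb H$ with the following property. Every solution of (1.4) with $w(1/2)\in B$ exists in $\mathbb H$ for all $z>0$ and satisfies $|w(z)-x|\le\delta x$.*

**Proof:** As a function of $s$, the quotient $p=w/x$ solves
$$p'=f(s,p):=-p-\frac1{p-2\cos\theta}=\frac{(p-\exp(i\theta))(p-\exp(-i\theta))}{2\cos\theta-p}.$$
Let $b(s)$ be a curve in $\mathbb H$, with defect $r=b'-f(s,b)$. Put
$$\Delta=\Delta(p,b)=\frac{|p-b|}{\sqrt{\operatorname{Im}p\,\operatorname{Im}b}}.$$
Direct differentiation gives, almost everywhere,
$$\left|\Delta'+\frac\Delta2\left|\frac1{p-2\cos\theta}-\frac1{\bar b-2\cos\theta}\right|^2\right|\le\frac{|r|}{\sqrt{\operatorname{Im}p\,\operatorname{Im}b}}+\frac{\Delta\,|r|}{2\operatorname{Im}b}.\tag{5.2}$$
Note that $\Delta\le1$ implies $\operatorname{Im}p/\operatorname{Im}b\in[1/3,3]$ and $|p-b|\le2\operatorname{Im}b$.

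For $s\le0$ choose
$$b=\exp(i\theta)+\kappa,\qquad \kappa=\frac{\theta'}{2\theta}=\frac\gamma{2(N-s)}\le\theta .$$
The two quantities
$$b'=2i\kappa\theta\exp(i\theta)+\kappa',\qquad f(s,b)=\frac{\kappa(\kappa+2i\sin\theta)}{\exp(-i\theta)-\kappa}$$
both equal $2i\kappa\theta+O(\kappa^2+\kappa\theta^2)$. So $r=O(\kappa^2+\kappa\theta^2)$.

While $\Delta\le1$, we have $|p-\bar b|\le4\theta$, and the two denominators on the left of (5.2) have modulus at least $1/2$. Hence
$$|\Delta'|\le C\big(\theta^2+\kappa^2/\theta\big).$$
Because $1/2<\gamma<1$, the integral of this bound over $(-\infty,0]$ is $O(N^{1-2\gamma}+N^{\gamma-1})$. It is less than $1/2$ for large $N$.

The set $B=\{p:\Delta(p,b(0))\le1/4\}$ is a closed disc in $\mathbb H$. A solution starting in $B$ at $s=0$, that is at $z=1/2$, keeps $\Delta<1$ for all $s\le0$. It therefore exists there and satisfies $|p-1|\le4\theta\le\delta$.

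For $s\ge0$, use instead the constant solution $b=\exp(i\theta(0))$. Then $\Delta$ is nonincreasing by (5.2). Initially $\Delta\le1$ for large $N$, since $\kappa(0)/\theta(0)\to0$ as $N\to\infty$. Again $|p-1|\le\delta$. •

### 5.2 A deformation which preserves the law

We recall two classical results.

**(d1)** *Measurable Riemann mapping theorem* [2, Chapter 5]. If $\nu$ is measurable and compactly supported, with $\|\nu\|_\infty<1$, there is a unique quasiconformal homeomorphism $G$ of $\mathbb C$ such that $\bar\partial G=\nu\,\partial G$ and $G(\omega)=\omega+O(1/\omega)$ at infinity.

**(d2)** *Conformal images of Loewner chains* [12, Section 5], [11, Section 4.6.1]. Let $g_r:\mathbb H\setminus K_r\to\mathbb H$ solve $\partial_rg_r=2/(g_r-U_r)$, $g_0=\mathrm{id}$, with $U$ continuous. Let $G$ be conformal near the closures of these hulls, real on the real axis, and preserve the upper side. Let $\tilde g_r:\mathbb H\setminus G(K_r)\to\mathbb H$ be the conformal map with $\tilde g_r(\omega)=\omega+O(1/\omega)$. Then $\Gamma_r=\tilde g_r\circ G\circ g_r^{-1}$ extends holomorphically near $U_r$, is of class $C^1$ in $r$, and
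$$\partial_r\tilde g_r=\frac{2\,\Gamma_r'(U_r)^2}{\tilde g_r-\Gamma_r(U_r)}.$$

**Proof of Theorem 5.1:** We change the conformal structure on the disc of Lemma 5.2. Real trajectories never meet this disc, and we shall see that their endpoints are unaffected.

**(a) The deformation.** Let $c$ and $\varrho$ be the center and the radius of $B$. A star will denote reflection in the real axis. Define $\psi(\omega)=\overline{\omega-c}$ on $B$, and $\psi(\omega)=\varrho^2/(\omega-c)$ elsewhere. This function is $1$-Lipschitz. For $0\le t<1/2$, the map
$$G(\omega)=\omega+t\big(\psi(\omega)+\overline{\psi(\bar\omega)}\big)$$
is therefore bi-Lipschitz and quasiconformal. It commutes with conjugation and is conformal off $B\cup B^*$.

Let $B_z$ be the set of values at $z$ of the solutions in Lemma 5.2. The flow maps $B$ conformally onto $B_z$. Use it to transport the Beltrami coefficient of $G$ from $B$ to $B_z$. Extend the result by reflection to $B_z^*$, and by zero elsewhere.

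Let $G_z$ be the corresponding map in (d1). By uniqueness, $G_{1/2}=G$ and each $G_z$ commutes with conjugation. So $G_z$ preserves $\mathbb H$ and is increasing on $\mathbb R$.

The map $G_z$ is univalent on $\{|\omega-x|>\delta x\}$. By the area theorem,
$$G_z(\omega)=\omega+\delta x\sum_{j\ge1}c_j(z)\Big(\frac{\delta x}{\omega-x}\Big)^j,\qquad |c_j(z)|\le1.\tag{5.3}$$
For $|\omega-x|\ge x/2$, and in particular at $\omega=F(z)$, this yields
$$G_z(\omega)=\omega+O(\delta^2x),\qquad G_z'(\omega)=1+O(\delta^2),\qquad G_z''(\omega)=O(\delta^2/x).\tag{5.4}$$

**(b) Evolution of $G_z$.** For $0<z<z'$, the maps $G_{z'}\circ h_{z,z'}$ and $G_z$ have the same Beltrami coefficient in $\mathbb H$. Hence $G_{z'}\circ h_{z,z'}\circ G_z^{-1}$ is conformal on $\mathbb H$, and it equals $\omega+O(1/\omega)$ at infinity.

Apply (d2) to the map $G_{z'}$, with $g_r=h_{z'-2r,z'}^{-1}$ and $U_r=F(z'-2r)$. The preceding observation says that $\Gamma_r=G_{z'-2r}$. The chain rule then gives, off $B_z\cup B_z^*$,
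$$\partial_zG_z(\omega)=\frac{G_z'(\omega)}{\omega-F(z)}-\frac{G_z'(F(z))^2}{G_z(\omega)-G_z(F(z))}.\tag{5.5}$$
At $\omega=F(z)$ the singularity is removable, and the value is $\frac32G_z''(F(z))$.

**(c) The new potential.** Define
$$\tilde z(z)=\int_0^zG_y'(F(y))^2\,dy,\qquad \tilde F(\tilde z(z))=G_z(F(z)).$$
By (5.1), (5.4) and (5.5), we have $d\tilde z/dz=1+O(\delta^2)$, $\tilde F=(2+O(\delta^2))x$, and
$$\frac d{dz}\tilde F(\tilde z(z))=G_z'(F)\frac{dF}{dz}+\frac32G_z''(F)=\frac{2+O(\delta^2)}x\quad\text{a.e.}$$
For large $N$, $\tilde F$ is thus a positive, increasing, regular force graph comparable to $\sqrt{\tilde z}$.

Formula (2.1) gives a finite contact potential $\phi_t$, which we translate so that its zero set is $(-\infty,0]$. On $(0,\infty)$,
$$\beta^2\phi_t''=\tilde F\,\frac{d\tilde F}{d\tilde z}=4+O(\delta^2).$$
Also $\phi_t'(0)=0$. All constants are independent of $t$, so part a follows.

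**(d) The law is unchanged.** For $v>0$, put $\tilde w^\pm=G_z(w_v^\pm(z))$, with $w_v^\pm$ as in Lemma 2.2. Equations (1.4) and (5.5) give
$$\frac{d\tilde w^\pm}{d\tilde z}=-\frac1{\tilde w^\pm-\tilde F},\qquad \tilde w^-<\tilde F<\tilde w^+ .$$
The two branches meet at $\tilde z(Z(v))$. By (5.4), they tend to $v$ and $-R(v)$ as $z\to0$. With $\tau=-\tilde w^\pm$, their inverses form a positive solution of (2.2) for $\tilde F$ on $(-v,R(v))$, which vanishes at both ends. Hence
$$\tilde R(v)=R(v),\qquad \tilde Z(v)=\tilde z(Z(v)).$$
Part c now follows from Lemma 5.1.

**(e) The potentials are different.** Write $G_z(\omega)=\omega+q(z)/\omega+O(\omega^{-2})$. By (5.3), $q(0+)=0$. Letting $\omega\to\infty$ in (5.5) gives $q'=1-d\tilde z/dz$. So $\tilde z=z-q(z)$, while $q(1/2)=2t\varrho^2$.

Choose $v_0$ with $Z(v_0)=1/2$. The maximal energy stored in the collision with speed $v_0$ against $\phi_t$ is
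$$\tilde Z(v_0)=\tfrac12-2t\varrho^2 .$$
This quantity is invariant under translations of the potential and depends injectively on $t$. This completes part b. •

**Remark 5.1** Theorem 5.1 shows that the exponent $1/2$ in Lemma 3.1 (i2) cannot be increased. The strict inequality (3.4) cannot be relaxed either: for $\phi_0$, the quotient in (3.4) equals $8\cos^2\theta$, which is everywhere less than $8$ and tends to $8$.

**Remark 5.2** The law in Theorem 5.1 does not satisfy (E), so concavity is sufficient for a law to occur but not necessary. By (r1), it is necessary that $\mathcal E$ be nondecreasing and $1$-Lipschitz. We do not give a description of all attainable laws.
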